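# Optimal First Stages for Two-Stage Fisher Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage methods for Fisher linear discriminant analysis (LDA) project the data onto an $r$-dimensional subspace and solve LDA there. Tu et al. (2014) bounded the fraction of the Fisher objective retained by a subspace that contains the $q$-dimensional span of the centered class means. They posed the problem of optimizing this bound and gave a heuristic whose guarantee is the reciprocal of a tail condition number. We determine the worst-case optimum exactly. It is $4\kappa^{1/t}/(1+\kappa^{1/t})^2$, where $t=\lfloor r/q\rfloor$ and $\kappa$ is the condition number of the total scatter matrix. A simple algorithm attains it, and thus retains a $1-\epsilon$ fraction in dimension $O(q+q\log\kappa/\sqrt\epsilon)$. The same subspace serves a whole class of spectral regularizers, and for that task its dimension is optimal up to a constant on every spectrum. For individual data sets, we show that optimizing the bound is NP-hard even up to constant factors, and we give a semidefinite algorithm that approximates the optimal loss with slightly more dimensions.

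## 1. Introduction

Fisher LDA looks for directions along which the between-class scatter is large relative to the total scatter. In high dimension the total scatter matrix is often singular or badly conditioned, so one regularizes it, or reduces the dimension first, or does both.

Methods that reduce the dimension first are called two-stage methods. They include PCA+LDA (Belhumeur et al., 1997) and LDA/QR (Ye & Li, 2005). Tu et al. (2014) proved an approximation bound for first stages that contain the centered class means. They found the bound hard to optimize and proposed the heuristic SVD-QR-LDA. Its guarantee is close to one only when the discarded part of the spectrum is almost flat. Later work on randomized LDA (Ye et al., 2017; Chowdhury et al., 2018) approximates the solution for a given ridge parameter. To our knowledge, the problem of choosing the first stage that optimizes the bound has remained open.

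We prove four results on this problem.

- Splitting the class means into spectral bands replaces the condition number in the guarantee by its $t$-th root, where $t=\lfloor r/q\rfloor$ (Theorem 1). The resulting factor is exactly the best that the bound can give in the worst case (Theorem 2).
- On every spectrum, the dimension used is optimal up to a constant. This holds for the bound, and also for the actual Fisher objective when one subspace must serve all spectral regularizers (Theorem 3).
- On a given data set, the optimum is NP-hard to approximate within any constant factor (Theorem 4).
- A semidefinite program can be rounded to approximate the optimal loss on each data set (Theorem 5).

These results concern accuracy as a function of the intermediate dimension. They do not reduce the running time of a single exact LDA solve.

Section 2 gives the setting and the earlier work. Section 3 states the algorithms and theorems, Section 4 compares the guarantees on an example, and Section 5 concludes. The proofs are in the appendices.

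## 2. Fisher Discriminant Analysis

### 2.1. Linear Discriminant Analysis

Write the total and between-class scatter matrices as $S_t=H_tH_t^T$ and $S_b=H_bH_b^T$. Let $s=\operatorname{rank}(H_t)$, $\mathcal B=\mathcal R(H_b)$ and $q=\dim\mathcal B\ge1$, where $\mathcal R$ denotes the range. We identify $\mathcal R(H_t)\supset\mathcal B$ with $\mathbb R^s$.

On this space $S_t$ is a positive definite matrix $S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_s$ and orthonormal eigenvectors $u_1,\dots,u_s$. Put
$$A=\log S,\qquad a_i=\log\lambda_i,\qquad \kappa_k=\lambda_{k+1}/\lambda_s,\qquad \kappa=\kappa_0.$$
We write $\|\cdot\|$ for the spectral norm and $[X,Y]=XY-YX$. The optimal Fisher objective is $J^*=\operatorname{tr}(S^{-1}S_b)$.

A *spectral regularizer* is a nondecreasing function $f:(0,\infty)\to(0,\infty)$ such that $f(x)/x$ is nonincreasing. The class $\mathcal F$ of these functions contains the identity, the ridge $x+\mu$, the clipping $\max(x,\mu)$ and the powers $x^\beta$ for $0\le\beta\le1$. A subscript $f$ on $J$ means that $S$ is replaced by $f(S)$.

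For the lower bounds, note that any $S\succ0$ and any $H\in\mathbb R^{s\times q}$ of rank $q$ come from a data set with $S_b=cHH^T$, for small $c>0$. Take $v_0,\dots,v_q\in\mathbb R^q$ with mean zero and identity covariance. Around each class mean $\sqrt c\,Hv_i$, place the same centered point set with covariance $S-cHH^T$. None of our ratios depends on $c$.

### 2.2. Two-stage methods

A first stage is a subspace $\mathcal Z\subset\mathbb R^s$, with orthonormal basis $Z$ and projector $P=ZZ^T$. The second stage attains
$$J(\mathcal Z)=\operatorname{tr}\big((Z^TSZ)^{-1}Z^TS_bZ\big).$$
Theorem 1 of Tu et al. (2014) gives, whenever $\mathcal B\subset\mathcal Z$,
$$J(\mathcal Z)\ge \frac{J^*}{\rho(\mathcal Z)},\qquad \rho(\mathcal Z)=\|H_t^\dagger ZZ^TH_t\|^2=\|S^{-1/2}PS^{1/2}\|^2. \tag{1}$$
The problem they pose is
$$\rho_r=\min\{\rho(\mathcal Z):\ \mathcal B\subset\mathcal Z,\ \dim\mathcal Z=r\}. \tag{2}$$
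SVD-QR-LDA adds $u_1,\dots,u_{r-q}$ to $\mathcal B$, and their Lemma 1 then yields
$$J(\mathcal Z)\ge J^*/\kappa_{r-q}. \tag{3}$$

All our subspaces lie in $\mathcal R(H_t)$. If $S_t$ is singular, the original formulation of (2) also allows components in its null space, and Theorems 3 and 5 do not compare against such subspaces. Theorems 2 and 4 use nonsingular instances and are unaffected.

### 2.3. Related problems

If only one fixed objective matters, a small subspace is easy to describe: $\mathcal R([H_b,S^{-1}H_b])$ loses nothing. Block Krylov methods approximate the solution $S^{-1}H_b$ (Chen et al., 2025), and their square-root dependence on the condition number is unavoidable for matrix-vector algorithms (Dereziński et al., 2026). For one-parameter families such as the ridge, spans of exact solutions converge exponentially (Maday et al., 2002). Problem (2) asks for more, because $\rho(\mathcal Z)$ controls every configuration of class means inside $\mathcal Z$.

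By Lemma 1(c) below, (2) is a symmetric, multiplicative relative of the distance to uncontrollability (Eising, 1984; Noferini & Poloni, 2026). Splitting vectors into spectral bands is the device behind the Weyl–von Neumann theorem (Kato, 1966, Chapter X). We apply it on a logarithmic scale. Our main technical contributions are the matching lower bounds, the hardness proof and the rounding algorithm.

## 3. Methodology

We first give equivalent forms of the bound (1). We then present the band algorithm, show that it is optimal, and turn to individual data sets.

### 3.1. Theoretical Analysis

Define $\delta(\mathcal Z)\ge0$ and $\gamma(\mathcal Z)$ by
$$\rho=\cosh^2\delta,\qquad\gamma=\tanh\delta.$$
Thus $\gamma^2=1-1/\rho$ is the relative loss allowed by (1). We set $\delta=0$ for the zero subspace. Let
$$\mathcal D(X)=S^{-1/2}XS^{1/2}-S^{1/2}XS^{-1/2}.$$
The next lemma is essentially classical. The number $1/\rho$ is a least-squares efficiency (see Bloomfield & Watson, 1975), and $\gamma$ is the strengthened Cauchy–Schwarz constant (Eijkhout & Vassilevski, 1991).

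**Lemma 1.** *Let $\mathcal Z$ be a nonzero subspace.*

*(a) We have $\rho(\mathcal Z)=\lambda_{\max}(Z^TSZ\cdot Z^TS^{-1}Z)$ and*
$$\frac1{\rho(\mathcal Z)}=\min_{0\ne b\in\mathcal Z}\frac{b^TZ(Z^TSZ)^{-1}Z^Tb}{b^TS^{-1}b}.$$

*(b) We have $\rho(\mathcal Z)=\rho(\mathcal Z^\perp)$. Also, $\gamma(\mathcal Z)$ is the largest distance from a unit vector of $S^{1/2}\mathcal Z$ to the subspace $S^{-1/2}\mathcal Z$.*

*(c) $\delta(\mathcal Z)$ is the least $d$ for which some $M\succ0$ commutes with $P$ and satisfies $e^{-d}M\preceq S\preceq e^dM$.*

*(d) We have $\|\mathcal D(P)\|=\sinh\delta(\mathcal Z)$ and $\|[A,P]\|\le\delta(\mathcal Z)$.*

Adding an eigenvector of the optimal $M$ from $\mathcal Z^\perp$ does not increase $\delta$. Hence the constraint $\dim\mathcal Z=r$ in (2) may be replaced by $\dim\mathcal Z\le r$.

### 3.2. The Band-QR-LDA Algorithm

An *$h$-banding* is a partition of $\{1,\dots,s\}$ into intervals $I$, called bands, such that $|a_i-a_j|\le h$ within each band. Let $U_I=[u_i]_{i\in I}$.

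**Lemma 2.** *Given an $h$-banding, let $\mathcal Z=\bigoplus_I\mathcal Z_I$ with $\mathcal Z_I\subset\mathcal R(U_I)$. Then $\delta(\mathcal Z)\le h/2$. This remains true when $S$ is replaced by $f(S)$, for any $f\in\mathcal F$.*

The projection of $\mathcal B$ onto a band has dimension at most $\min(q,|I|)$. We therefore define
$$N(h)=\min_{h\text{-bandings}}\ \sum_I\min(q,|I|),\qquad h_r=\min\{h\ge0:N(h)\le r\}.$$
An optimal banding is found from the recursion
$$N_i=\min(1+N_{i+1},\ q+N_{j(i)}),\qquad N_{s+1}=0,\qquad N(h)=N_1,$$
where $j(i)$ is the first index with $a_j<a_i-h$, or $s+1$ if there is none. Indeed, a first band of size at most $q$ can be split into singletons at no cost, and a larger one can be made maximal. The value $h_r$ is found by binary search among the differences $a_i-a_j$.

**Algorithm 1** Band-QR-LDA

**Input:** an intermediate dimension $r$ with $q\le r\le s$

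1. Compute the SVD of $H_t$, the width $h_r$ and an optimal $h_r$-banding.
2. For each band $I$, compute an orthonormal basis $Q_I$ of $\mathcal R(U_I^TH_b)$.
3. Let $Z$ be the concatenation of the matrices $U_IQ_I$.
4. Solve LDA in $\mathcal Z=\mathcal R(Z)$.

**Theorem 1.** *The subspace of Algorithm 1 contains $\mathcal B$, has dimension at most $r$, and satisfies $\rho(\mathcal Z)\le\cosh^2(h_r/2)$. For every $f\in\mathcal F$, with $F=f(S)$,*
$$H_b^TZ(Z^TFZ)^{-1}Z^TH_b\ \succeq\ \frac{H_b^TF^{-1}H_b}{\cosh^2(h_r/2)}. \tag{4}$$
*For every $0\le k\le r-q$, with $t=\lfloor(r-k)/q\rfloor$, we have $h_r\le(\log\kappa_k)/t$, and hence*
$$\frac{J_f(\mathcal Z)}{J_f^*}\ \ge\ \frac{4\kappa_k^{1/t}}{(1+\kappa_k^{1/t})^2}\ \ge\ 1-\frac{\log^2\kappa_k}{4t^2}. \tag{5}$$

Taking $k=r-q$ shows that (5) is strictly stronger than (3) whenever $\kappa_{r-q}>1$. Taking $k=0$ shows that dimension $q\max\{1,\lceil\log\kappa/(2\sqrt\epsilon)\rceil\}$ suffices for relative loss $\epsilon$. By (4), the same factor applies to each discriminant eigenvalue and to each squared Mahalanobis distance between class means.

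### 3.3. Optimality of the Algorithm

**Theorem 2.** *Let $1\le q\le r$, $\kappa>1$ and $t=\lfloor r/q\rfloor$. Over all data sets with $\operatorname{rank}(H_b)=q$, $s\ge r$ and condition number $\kappa$,*
$$\max\rho_r=\frac{(1+\kappa^{1/t})^2}{4\kappa^{1/t}}.$$
*The maximum is attained by a nonsingular $S_t$ of order $q(t+1)$.*

The next theorem shows that $N(h)$ is the right dimension on every spectrum. Its second part concerns the Fisher objective itself and makes no use of the bound (1).

**Theorem 3.** *Fix any $S\succ0$, $1\le q\le s$ and $h>0$.*

*(a) For some $S_b$ of rank $q$, every $\mathcal Z\supset\mathcal B$ with $\rho(\mathcal Z)\le\cosh^2(h/2)$ has $\dim\mathcal Z\ge N(h)/(1+\pi)$.*

*(b) Let $h\le1$. For some $S_b$ of rank $q$, every subspace $\mathcal Z$ with $\dim\mathcal Z\le N(h)/2$, whether or not it contains $\mathcal B$, satisfies $J_f(\mathcal Z)\le(1-h^2/160)J_f^*$ for some $f\in\mathcal F$.*

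**Corollary 1.** *Fix $S$ and $q$. Let $r(\epsilon)$ be the least $r$ such that every $S_b$ of rank $q$ admits an $r$-dimensional subspace with $J_f(\mathcal Z)\ge(1-\epsilon)J_f^*$ for all $f\in\mathcal F$. For $0<\epsilon\le1/196$,*
$$N(2\sqrt\epsilon)/14\ \le\ r(\epsilon)\ \le\ N(2\sqrt\epsilon).$$

### 3.4. The SDP-LDA Algorithm

Particular class means may allow a much better subspace than the worst case. We first show that (2) is intractable in general.

**Theorem 4.** *For every constant $c\ge1$, it is NP-hard to approximate $\rho_r$ within a factor $c$, given a rational $S\succ0$, a rational basis of $\mathcal B$, and $r$.*

The optimal loss $\gamma_r^2=1-1/\rho_r$ can nevertheless be approximated. Lemma 1(d) leads to the semidefinite relaxation
$$\theta=\min\{\|\mathcal D(X)\|:\ 0\preceq X\preceq I,\ XH_b=H_b,\ \operatorname{tr}X\le r\}. \tag{6}$$
To round it, we find a banded subspace on which $X$ stays below one, and then apply $I-X$ to obtain a subspace exactly orthogonal to $\mathcal B$. Matrices are written in the eigenbasis of $S$, and we assume that (6) and all eigenproblems are solved exactly.

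**Algorithm 2** SDP-LDA

**Input:** a dimension $r$ with $q\le r\le s$, and an integer $k\ge1$

1. Solve (6). If $\theta=0$, return $\ker(I-X)$.
2. Set $\alpha=1/(k+3)$ and $w=4\pi\theta/\alpha$. Let $\psi(x)=\sqrt{2/w}\cos(\pi x/w)$ for $|x|\le w/2$, and zero elsewhere.
3. Set $X'_{ij}=(\psi*\psi)(a_i-a_j)X_{ij}$. Assign index $i$ to *cell* $\lfloor a_i/w\rfloor$, and write $X'_{[c,d]}$ for the block of cells $c$ and $d$.
4. Among $o=0,\dots,k-1$, choose the matrix of least trace of the form
$$Y=X'+\sum_{c\equiv o\ (\mathrm{mod}\ k)}\begin{bmatrix}X'_{[c,c]}&-X'_{[c,c+1]}\\-X'_{[c+1,c]}&X'_{[c+1,c+1]}\end{bmatrix},$$
where each summand acts on cells $c$ and $c+1$.
5. Let $\mathcal W$ be spanned by the eigenvectors of $Y$ with eigenvalue at most $1-\alpha$.
6. Return $\mathcal Z=\big((I-X)S^{-1/2}\mathcal W\big)^\perp$ if its dimension is less than $(1+3/k)r$. Otherwise return $\mathcal B$.

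**Theorem 5.** *Let $\ell=\frac1\pi\big(1+\log(1+\frac{\log\kappa}{\pi})\big)$. On every data set, Algorithm 2 returns $\mathcal Z\supset\mathcal B$ with*
$$\dim\mathcal Z<(1+3/k)\,r,\qquad \gamma(\mathcal Z)\le\max\{15(k+3)^3,\ 5(k+3)\ell\}\,\gamma_r .$$

Thus dimension $(1+\eta)r$, for $0<\eta\le1$, gives a factor $O(\eta^{-3}+\eta^{-1}\log(2+\log\kappa))$. The first term of the maximum dominates whenever $\log\kappa\le10^{64}$. Taking $k=3r$ keeps the dimension at most $r$. The theorem is informative only when $\gamma_r$ is small, so it does not conflict with Theorem 4.

### 3.5. Randomization and Generalization to KDA

Algorithm 1 can be run on a sketch $\tilde S$ with $(1-\eta)S\preceq\tilde S\preceq(1+\eta)S$. If it uses bands of width $h$, then rescaling the matrix $M$ in Lemma 1(c) gives
$$\delta(\mathcal Z)\le h/2+\operatorname{artanh}\eta$$
with respect to the true $S$. Using $M+\mu I$ extends this bound to every ridge parameter $\mu\ge0$.

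Theorems 1 and 5 use only the inclusion $\mathcal R(H_b)\subset\mathcal R(H_t)$. They therefore apply to kernel discriminant analysis in the form used by Tu et al. (2014), which is LDA on the columns of the kernel matrix.

## 4. Comparison of the Guarantees

We report no experiments, but the guarantees can be compared in closed form.

The weakness of (3) is mostly due to the algorithm, and a better analysis would not remove it. Suppose $s>r$. Let the class means vary along $b=u_{r-q+1}+u_s$ and, with vanishing weight, along $u_{r-q+2},\dots,u_r$. Then the objective of SVD-QR-LDA tends to $4/(\lambda_{r-q+1}+\lambda_s)$, while $J^*$ tends to $\lambda_{r-q+1}^{-1}+\lambda_s^{-1}$. The retained fraction tends to $4\kappa_{r-q}/(1+\kappa_{r-q})^2$.

*Table 1.* Retained fractions for $\lambda_i=1/i$, $s=10^4$ and $q=19$, truncated to three decimals.

| $r$ | Guarantee (3) | SVD-QR-LDA on the means above | Guarantee (5), $k=0$ |
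|---|---|---|---|
| 190 | 0.017 | 0.066 | 0.814 |
| 380 | 0.036 | 0.134 | 0.948 |
| 1900 | 0.188 | 0.533 | 0.997 |

For $\lambda_i=1/i$, SVD-QR-LDA needs $r\ge(1-O(\sqrt\epsilon))s$ to ensure loss $\epsilon$. Algorithm 1 needs $r=O(q\log s/\sqrt\epsilon)$.

## 5. Conclusion

We found the exact worst-case value of the first-stage problem of Tu et al. (2014) and an algorithm that attains it. Its dimension is optimal up to a constant on every spectrum. For individual data sets we proved hardness and gave an approximation algorithm. We do not know whether the $\log\log\kappa$ term in Theorem 5 is necessary, or whether $\gamma_r$ can be approximated within a constant factor without extra dimensions.

## A. Proof of Lemma 1

The case $\mathcal Z=\mathbb R^s$ is immediate, so let $\mathcal Z$ be proper. Put $E=S^{-1/2}PS^{1/2}$.

(a) The nonzero eigenvalues of $E^TE=S^{1/2}Z(Z^TS^{-1}Z)Z^TS^{1/2}$ are those of $Z^TSZ\cdot Z^TS^{-1}Z$. The largest is
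$$\max_{y\neq0}\frac{y^TZ^TS^{-1}Zy}{y^T(Z^TSZ)^{-1}y}.$$
Substituting $b=Zy$ gives the claim.

(b) Write $S$ in blocks $S_{ij}$ with respect to $\mathcal Z\oplus\mathcal Z^\perp$, and let $C=S_{11}^{-1/2}S_{12}S_{22}^{-1/2}$. The Schur complement formula gives
$$(Z^TS^{-1}Z)^{-1}=S_{11}^{1/2}(I-CC^T)S_{11}^{1/2}.$$
Hence $1/\rho=1-\|C\|^2$ and $\gamma=\|C\|$. This is symmetric in $\mathcal Z$ and $\mathcal Z^\perp$.

The vector $S^{1/2}Zy$ has squared norm $y^TS_{11}y$. Its projection onto $S^{-1/2}\mathcal Z$ has squared norm $y^T(Z^TS^{-1}Z)^{-1}y$. Its distance to that subspace is therefore $\|C^TS_{11}^{1/2}y\|$, whose maximum over $y^TS_{11}y=1$ is $\gamma$.

(c) Let $M_0=S_{11}\oplus S_{22}$. Then $(1-\gamma)M_0\preceq S\preceq(1+\gamma)M_0$, and $1\pm\gamma=e^{\pm\delta}/\cosh\delta$. So $M=M_0/\cosh\delta$ works with $d=\delta$.

Conversely, suppose $M$ works for some $d$, and put $R=2P-I$. Since $RMR=M$,
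$$RSR\preceq e^dM\preceq e^{2d}S.$$
A top singular pair of $C$ gives a vector $x$ with $x^TSx=1-\gamma$ and $x^TRSRx=1+\gamma$. Thus $e^{2d}\ge(1+\gamma)/(1-\gamma)=e^{2\delta}$.

(d) The matrix $E$ is idempotent, so in a suitable orthonormal basis it equals $\begin{bmatrix}I&G\\0&0\end{bmatrix}$. Then $\rho=1+\|G\|^2$, and $\|\mathcal D(P)\|=\|E-E^T\|=\|G\|=\sinh\delta$.

For the optimal $M$ in (c), operator monotonicity of the logarithm shows that $\Delta=A-\log M$ has norm at most $\delta$. Hence
$$[A,P]=[\Delta,P]=(I-P)\Delta P-P\Delta(I-P)$$
also has norm at most $\delta$. ∎

## B. Proof of Lemma 2 and Theorem 1

For $f\in\mathcal F$ and $x\ge y$ we have $1\le f(x)/f(y)\le x/y$. So the values $f(\lambda_i)$ in a band $I$ all lie within a factor $e^{h/2}$ of some $m_I>0$. The matrix $M=\sum_Im_IU_IU_I^T$ commutes with $P$ and satisfies
$$e^{-h/2}M\preceq f(S)\preceq e^{h/2}M.$$
Lemma 1(c), applied to $f(S)$, proves Lemma 2.

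Algorithm 1 returns $\mathcal Z=\bigoplus_IU_IU_I^T\mathcal B$. This subspace contains $\mathcal B$ and has dimension at most $N(h_r)\le r$. Lemma 2 bounds $\rho$ for $S$ and for every $F=f(S)$. Applying Lemma 1(a) to $F$ and to all vectors $b=H_by$ gives (4).

Now make the first $k$ indices singleton bands, and divide the others among $t$ equal subintervals of $[a_s,a_{k+1}]$. This banding costs at most $k+qt\le r$, so $h_r\le(\log\kappa_k)/t$. Taking traces in (4) gives (5), because
$$\frac1{\cosh^2(h/2)}=\frac{4e^h}{(1+e^h)^2}=1-\tanh^2(h/2)\ge1-\frac{h^2}4.\qquad∎$$

## C. Proof of Theorem 2

The upper bound is Theorem 1 with $k=0$. For the lower bound let $h=(\log\kappa)/t$ and
$$S=\operatorname{diag}(1,e^h,\dots,e^{th})\otimes I_q,\qquad \mathcal B=\mathcal R(\mathbf 1\otimes I_q).$$
Let $\mathcal Z\supset\mathcal B$ have dimension $r<q(t+1)$, and let $V$ be an orthonormal basis of $\mathcal Z^\perp\ne\{0\}$. Take a unit eigenvector $y$ of $V^TSV$, and write $v=Vy=(v_0,\dots,v_t)$ with $v_j\in\mathbb R^q$. Since $v\perp\mathcal B$, we have $\sum_jv_j=0$.

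Lemma 1(a) and (b) give $\rho(\mathcal Z)\ge(v^TSv)(v^TS^{-1}v)$. Choose $\mu$ with $e^{-\mu}v^TSv=e^\mu v^TS^{-1}v$. Then
$$\sqrt{\rho(\mathcal Z)}\ge\sum_j\cosh(jh-\mu)\|v_j\|^2.$$
Put $d_j=\cosh(jh-\mu)-\cosh(h/2)$. It suffices to prove the Wirtinger-type inequality $\sum_jd_j\|v_j\|^2\ge0$.

This is clear if no $d_j$ is negative. Otherwise let $d_{j_0}<0$, so that $x=j_0h-\mu$ satisfies $|x|<h/2$. The numbers $\beta_\pm=h/4\pm x/2$ are positive and sum to $h/2$. The product formula for a difference of hyperbolic cosines gives
$$d_{j_0}=-2\sinh\beta_+\sinh\beta_-,$$
$$d_{j_0\pm i}=2\sinh\big(\beta_\pm+\tfrac{(i-1)h}2\big)\sinh\big(\beta_\pm+\tfrac{ih}2\big)>0\qquad(i\ge1).$$
Consequently
$$\frac1{d_{j_0\pm i}}=\frac{\coth(\beta_\pm+(i-1)h/2)-\coth(\beta_\pm+ih/2)}{2\sinh(h/2)}.$$
Both sums over $i$ telescope, so
$$\sum_{j\ne j_0}\frac1{d_j}\le\frac{\coth\beta_++\coth\beta_-}{2\sinh(h/2)}=\frac1{|d_{j_0}|}.$$
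By the Cauchy–Schwarz inequality,
$$\|v_{j_0}\|^2=\Big\|\sum_{j\ne j_0}v_j\Big\|^2\le\frac1{|d_{j_0}|}\sum_{j\ne j_0}d_j\|v_j\|^2.$$
This is the required inequality. Hence $\rho(\mathcal Z)\ge\cosh^2(h/2)$. ∎

## D. Proof of Theorem 3 and Corollary 1

We work in the eigenbasis of $S$ and write $r=\dim\mathcal Z$.

**Separated index sets.** We need a packing statement of the type proved by Greene & Kleitman (1976), which here has a direct proof. Scan $i=1,\dots,s$, and accept $i$ unless $q$ previously accepted indices $j$ satisfy $a_j-a_i\le h$. Let $T=\{i_1<i_2<\cdots\}$ be the accepted set.

The first $q$ indices are accepted, and $a_{i_l}-a_{i_{l+q}}>h$ for every $l$. Splitting $T$ by the residue of $l$ modulo $q$ gives nonempty sets $T_1,\dots,T_q$. Within each of them, the values $a_i$ are more than $h$ apart.

We claim that $|T|\ge N(h)$. Build a banding backwards, letting $i$ be the last index not yet covered. If $i\in T$, use the band $\{i\}$. Otherwise use $\{j\le i:a_j-a_i\le h\}$, which contains at least $q$ accepted indices. Each band costs at most the number of accepted indices in it, and the claim follows.

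Let $B\in\mathbb R^{s\times q}$ have the indicator vectors of $T_1,\dots,T_q$ as columns. Let $\Pi$ be the coordinate projector onto $T$.

**Part (a).** Take $S_b$ proportional to $BB^T$. Define $G_{ij}=1/(a_i-a_j)$ for distinct $i,j$ in the same set $T_l$, and $G_{ij}=0$ otherwise. Then $[A,G]=BB^T-\Pi$.

Montgomery & Vaughan (1974) proved that, for reals $x_i$ at mutual distance at least $h$ and complex numbers $z_i$,
$$\Big|\sum_{i\ne j}\frac{z_i\bar z_j}{x_i-x_j}\Big|\le\frac\pi h\sum_i|z_i|^2.$$
Since $G$ is skew-symmetric and block diagonal over the sets $T_l$, this gives $\|G\|\le\pi/h$. The matrix $[P,A]$ has rank at most $2r$, and norm at most $h/2$ by Lemma 1(d). Using $PB=B$,
$$|T|-r\le\operatorname{tr}\big(P(BB^T-\Pi)\big)=\operatorname{tr}([P,A]G)\le2r\cdot\frac h2\cdot\frac\pi h=\pi r.$$

**Part (b).** Take $S_b=HH^T$ with $H=S^{1/4}B$, omitting the scale factor. We use random signed tent functions, as in lower bounds for widths of Lipschitz classes (see Pinkus, 1985). Let $u$ be uniform on $[0,h)$, let $(\xi_n)_{n\in\mathbb Z}$ be independent uniform signs, and set
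$$g(a)=\tfrac12\,\xi_{\lfloor(a-u)/h\rfloor}\operatorname{dist}(a-u,h\mathbb Z),\qquad f(e^a)=e^{a/2-g(a)}.$$
The function $g$ is $\frac12$-Lipschitz, so $f\in\mathcal F$. Moreover $|g|\le1/4$, and $\mathbb E\,g(a)^2=h^2/48$ for every $a$.

Let $D=\operatorname{diag}(e^{g(a_i)})$, so that $F=f(S)=S^{1/2}D^{-1}$. Then
$$J_f^*=\operatorname{tr}(B^TDB)\le e^{1/4}|T|.$$
Let $Q$ be the projector onto $(S^{1/4}\mathcal Z)^\perp$, which is not random. By Pythagoras' theorem,
$$\begin{aligned}
J_f^*-J_f(\mathcal Z)&=\min_Y\|F^{-1/2}H-F^{1/2}ZY\|_F^2\\
&=\min_Y\|D^{-1/2}(DB-S^{1/4}ZY)\|_F^2\ \ge\ e^{-1/4}\|QDB\|_F^2.
\end{aligned}$$
Given $u$, the nonzero entries in one column of $DB$ depend on different signs. They are therefore independent, with variances $\sinh^2g(a_i)\ge g(a_i)^2$. Hence
$$\mathbb E\|QDB\|_F^2\ge\frac{h^2}{48}\sum_{i\in T}Q_{ii}\ge\frac{h^2}{48}(|T|-r)\ge\frac{h^2|T|}{96}.$$
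For some outcome, the relative loss is at least $e^{-1/2}h^2/96>h^2/160$.

**The corollary.** For $r=N(2\sqrt\epsilon)$ we have $h_r\le2\sqrt\epsilon$, so (4) gives the upper bound. Part (b) with $h=14\sqrt\epsilon\le1$ gives $r(\epsilon)>N(14\sqrt\epsilon)/2$. Splitting each band into seven shows that $N(2\sqrt\epsilon)\le7N(14\sqrt\epsilon)$. ∎

## E. Proof of Theorem 4

We reduce from Subset Sum: given positive integers $w_0,w_1,\dots,w_d$, decide whether $\sum_{j\in T}w_j=w_0$ for some $T\subset\{1,\dots,d\}$.

**Construction.** Denote the standard basis of $\mathbb R^{2d+1}$ by $e_0,e_1,\dots,e_d,e_1',\dots,e_d'$. Set
$$g_j=e_j+e_j',\qquad x=\sum_{j=1}^dw_je_j'-w_0e_0,\qquad y=e_0+\sum_{j=1}^d(e_j'-e_j),$$
$$\omega=\lceil\|x\|\|y\|\rceil,\qquad K=(d+2)^2\omega,\qquad\zeta=\frac1{60d^2\omega},\qquad\tau=\lceil cK/\zeta\rceil.$$
For $0\le i\le d$ let $L_i$ be the projector onto $\{g_1,\dots,g_i\}^\perp$, so that $L_0=I$. Let $L_{d+1}=y$. Let $R_j=e_j$ for $1\le j\le d$, $R_{d+1}=x$ and $R_{d+2}=I$. Form the block rows
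$$L=[\tau^iL_i]_{i=0}^{d+1},\qquad R=[\tau^{d+3-j}R_j]_{j=1}^{d+2}.$$
Since $LL^T\succeq I$ and $RR^T\succeq\tau^2I$, the matrix $D=LL^T-(RR^T)^{-1}$ is positive definite. Define
$$S=\begin{bmatrix}LL^T&D\\D&D\end{bmatrix},\qquad\mathcal B=\{0\}\oplus\mathbb R^{2d+1},\qquad r=3d+1.$$
This instance is rational and computable in polynomial time. The Schur complement of the lower right block is $(RR^T)^{-1}$. Hence $S\succ0$, and the upper left block of $S^{-1}$ is $RR^T$.

The complements of feasible subspaces are exactly the $(d+1)$-dimensional subspaces of the first summand. If $Q$ is the projector onto such a complement, Lemma 1(a) and (b) give
$$\sqrt{\rho(\mathcal Z)}=\|L^TQR\|.$$
The $(i,j)$ block of $L^TQR$ is $\tau^{d+3+i-j}L_i^TQR_j$.

For $T\subset\{1,\dots,d\}$, put $n_j=e_j$ if $j\in T$ and $n_j=(e_j-e_j')/\sqrt2$ otherwise. The projector $Q_T=I-\sum_jn_jn_j^T$ has rank $d+1$, and
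$$Q_Te_j\in\{0,g_j/2\}\quad(1\le j\le d),\qquad y^TQ_Tx=\sum_{j\in T}w_j-w_0. \tag{7}$$

**Solvable instances.** Let $T$ be a solution and take $Q=Q_T$. By (7) and $y\perp g_j$, every block with $i\ge j$ vanishes. Each of the other blocks has norm at most $\omega\tau^{d+2}$. Hence $\sqrt{\rho_r}\le K\tau^{d+2}$.

**Unsolvable instances.** Suppose that a projector $Q$ of rank $d+1$ has $\|L^TQR\|\le\zeta\tau^{d+3}$. The blocks with $i=j$ give $|y^TQx|\le\zeta$ and, for $1\le j\le d$,
$$Qe_j=\sum_{i\le j}c_{ij}g_i+z_j,\qquad\|z_j\|\le\zeta.$$
For $i<j$, the symmetry $e_i^TQe_j=e_j^TQe_i$ gives $|c_{ij}|\le2\zeta$. Thus $Qe_j=c_{jj}g_j+z_j'$ with $\|z_j'\|\le\zeta':=3d\zeta\le1$. Applying $Q$ to this equation gives $\|Q(e_j-c_{jj}g_j)\|\le\zeta'$.

Next, $2c_{jj}^2=\|Qe_j-z_j'\|^2$ and $\|Qe_j\|^2=e_j^TQe_j=c_{jj}+e_j^Tz_j'$. Together these give $|2c_{jj}^2-c_{jj}|\le4\zeta'$. So $c_{jj}$ is within $8\zeta'$ of some $\bar c_j\in\{0,\frac12\}$, and $\|Q(e_j-\bar c_jg_j)\|\le13\zeta'$.

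Let $T=\{j:\bar c_j=0\}$. Normalizing $e_j-\bar c_jg_j$ gives $n_j$, so $\|Qn_j\|\le19\zeta'=57d\zeta$. Since $Q$ and $Q_T$ are projectors of equal rank,
$$\|Q-Q_T\|=\|Q(I-Q_T)\|\le57d^2\zeta.$$
Therefore $|y^TQ_Tx|\le\zeta+57d^2\omega\zeta<1$. By (7) this number is an integer, so it is zero and $T$ is a solution.

Unsolvable instances thus have $\sqrt{\rho_r}>\zeta\tau^{d+3}\ge cK\tau^{d+2}$. The values of $\rho_r$ in the two cases differ by a factor greater than $c^2$. ∎

## F. Proof of Theorem 5

Since $I-X$ is symmetric and vanishes on $\mathcal B$, every possible output contains $\mathcal B$. If $\theta=0$, then $X$ commutes with $S$. In that case $\ker(I-X)$ is invariant under $S$, has $\gamma=0$, and has dimension at most $\operatorname{tr}X\le r$.

Now let $\theta>0$. Step 6 enforces the dimension bound. We may assume that the claimed bound on $\gamma(\mathcal Z)$ is less than one, so $\gamma_r<1/960$ and $\ell\gamma_r<\alpha/5$. An optimal projector for (2) is feasible for (6), so Lemma 1(d) gives
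$$\theta\le\frac{\gamma_r}{\sqrt{1-\gamma_r^2}}\le1.01\gamma_r<0.002,\qquad\ell\theta\le\frac\alpha4. \tag{8}$$

For a matrix $C$ write $C_t=e^{\mathrm itA}Ce^{-\mathrm itA}$. This operation preserves the norm and multiplies entry $(i,j)$ by $e^{\mathrm itx}$, where $x=a_i-a_j$. The map $\mathcal D$ multiplies the same entry by $-2\sinh(x/2)$. Bounding such multipliers by Fourier transforms is standard (Bhatia & Parthasarathy, 2000), as is the smoothing in Step 1 (Hastings, 2009).

**Step 1: smoothing.** The identity
$$\frac{x}{2\sinh(x/2)}=\int_{\mathbb R}e^{\mathrm itx}\frac{\pi\,dt}{2\cosh^2(\pi t)}$$
expresses $-[A,X]$ as an average of the matrices $\mathcal D(X)_t$. Hence $\|[A,X]\|\le\theta$ and $\|X_t-X\|\le|t|\theta$.

By Plancherel's theorem, $\psi*\psi$ is the characteristic function of the probability density $\nu=|\hat\psi|^2/(2\pi)$, whose second moment is $\int(\psi')^2=\pi^2/w^2$. So $X'=\int X_t\,\nu(t)\,dt$, and
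$$X'\succeq0,\qquad\operatorname{tr}X'\le r,\qquad\|X'-X\|\le\pi\theta/w=\alpha/4. \tag{9}$$
Since $\psi*\psi$ vanishes outside $(-w,w)$, the matrix $X'$ is block tridiagonal over the cells.

**Step 2: the symmetric part.** Let $H=\frac12(S^{1/2}XS^{-1/2}+S^{-1/2}XS^{1/2})$. Then
$$(H-X)_{ij}=-\tfrac12\tanh(x/4)\,\mathcal D(X)_{ij},\qquad\tanh(x/4)=\int_0^\infty\frac{4\sin(tx)}{\sinh(2\pi t)}\,dt.$$
Put $L=\log\kappa$, which is positive because $\theta>0$. The multiplier $\sin(tx)$ maps $C$ to $(C_t-C_{-t})/(2\mathrm i)$. Since $\|[A,C]\|\le L\|C\|$, this matrix has norm at most $\min(1,tL)\|C\|$. Splitting the integral at $1/L$ and using $\coth z\le1+1/z$, we obtain
$$\|H-X\|\le\frac\theta2\Big(\frac2\pi+\frac2\pi\log\coth\frac\pi L\Big)\le\ell\theta\le\frac\alpha4. \tag{10}$$

**Step 3: cutting into bands.** Each summand in the definition of $Y$ is a principal submatrix of $X'$ conjugated by a diagonal sign matrix. Hence $Y\succeq X'\succeq0$. The added traces sum to $2\operatorname{tr}X'$ over the $k$ offsets, so the chosen $Y$ has trace at most $(1+2/k)r$. Counting its eigenvalues above $1-\alpha$ gives
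$$s-\dim\mathcal W<\frac{(1+2/k)r}{1-\alpha}=(1+3/k)r. \tag{11}$$

The summands cancel the coupling between cells $c$ and $c+1$ whenever $c\equiv o \pmod k$. So $Y$ is block diagonal over a $kw$-banding. Both $\mathcal W$ and $S^{-1/2}\mathcal W$ therefore split over these bands, and Lemma 2 gives $\gamma(S^{-1/2}\mathcal W)\le kw/2$. By Lemma 1(b), each unit vector $u\in\mathcal W$ has a companion $u'\in S^{-1}\mathcal W$ with
$$\|u-u'\|\le kw/2. \tag{12}$$

**Step 4: the output.** Let $K=S^{1/2}(I-X)S^{-1/2}=I-H+\frac12\mathcal D(X)$. Then $\|K-K^T\|=\theta$. By (8) and (10), $\|K\|\le1+\alpha/4+\theta/2<1.07$. For a unit vector $u\in\mathcal W$, (9), (10) and $Y\succeq X'$ give
$$\|Ku\|\ge u^TKu=1-u^THu\ge1-u^TYu-\alpha/2\ge\alpha/2. \tag{13}$$

The subspace $\mathcal Z$ formed in the last step of the algorithm satisfies
$$S^{1/2}\mathcal Z^\perp=K\mathcal W,\qquad S^{-1/2}\mathcal Z^\perp=K^TS^{-1}\mathcal W.$$
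By (13), $K$ is injective on $\mathcal W$. Hence $\dim\mathcal Z=s-\dim\mathcal W$, and by (11) the algorithm returns this subspace.

If $\mathcal W=\{0\}$, then $\gamma(\mathcal Z)=0$. Otherwise Lemma 1(b), (12) and (13) give
$$\gamma(\mathcal Z)=\gamma(\mathcal Z^\perp)\le\sup_{u\in\mathcal W,\ \|u\|=1}\frac{\|Ku-K^Tu'\|}{\|Ku\|}\le\frac2\alpha\Big(\theta+1.07\,\frac{kw}2\Big).$$
Substituting the values of $\alpha$ and $w$ and using (8),
$$\gamma(\mathcal Z)\le\big(2(k+3)+13.5\,k(k+3)^2\big)\theta\le13.5\,(k+3)^3\theta\le15(k+3)^3\gamma_r.\qquad∎$$
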